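# NEARLY OPTIMAL QUADRATIC TERMINATION OF DIAGONAL CONJUGATE GRADIENT LIKE METHODS WITH PRECOMPUTED COEFFICIENTS ON SPARSE PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we determine, up to logarithmic factors, the worst-case number of iterations in which a diagonal conjugate gradient like method can minimize exactly a strictly convex quadratic whose Hessian has a bounded number of nonzero entries per row. The coefficients may depend on the Hessian but not on the linear term or the starting point, arithmetic is exact, and descent is not required. Let $n$ be the number of variables and $D$ the diameter of the graph of the Hessian. We show that $O(D+\sqrt n\log^2 n)$ gradient steps, each scaled by a nonnegative diagonal matrix, always suffice, whatever the condition number. For $2\log_2 n\le D<n$, some problems need $\Omega(D+\sqrt{n/\log n})$ steps even to halve the error, with or without momentum. Zero scaling entries are essential: with positive definite scalings, termination needs $\Omega(n/\log n)$ steps on a family of logarithmic diameter.

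2020 *Mathematics Subject Classification.* 65K05, 65F10, 90C20, 90C52.

*Key words and phrases.* Conjugate gradient methods, diagonal scaling, quadratic termination, sparse matrices.

## 1. Introduction

Upper and lower bounds on the termination time of diagonal conjugate gradient like methods are established. The conjugate gradient (CG) method [8] minimizes a strictly convex quadratic in $n$ variables in at most $n$ iterations. Mohammad, Sulaiman and Mamat [14] let a diagonal matrix $Q_k$, which changes at every iteration, scale the gradient $g_k$:

$$x_{k+1}=x_k+\alpha_kd_k,\qquad d_k=-Q_kg_k+\beta_kd_{k-1},\qquad d_{-1}=0.\tag{1}$$

They observed that their directions are not conjugate in general, so that quadratic termination is no longer guaranteed [14, Remark 2.6]. This raises a basic question about (1): can a changing diagonal terminate sooner than CG, and by how much?

Much recent work on diagonal scaling competes with the best fixed preconditioner [9, 11], and its bounds depend on the scaled condition number. Block CG [15] can terminate in about $n/s$ iterations, but each needs $s$ matrix-vector products. Varying local weights have been studied for finite-time consensus [7] and for graph filters [18].

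Two earlier results are closest to ours. Eberly et al. [4] factored the inverse of a sparse matrix through block Krylov and block Hankel matrices. After preprocessing, their factorization solves a system with $O(\sqrt n)$ matrix-vector products, together with auxiliary vectors and dense structured operations that (1) does not provide. Forster et al. [5] solved graph Laplacian systems approximately in $n^{o(1)}(D+\sqrt n)$ rounds of distributed computation and proved a nearly matching lower bound. Their processors may perform arbitrary local computations.

We show that diagonal scalings of the gradient alone can carry out a factorization of the kind in [4]. Throughout, the Hessian has a bounded number of nonzero entries per row, the coefficients in (1) are chosen from the Hessian alone, and arithmetic is exact. We prove the following.

- Every such problem is solved exactly in $O(D+\sqrt n\log^2n)$ iterations with $Q_k\succeq0$ and $\beta_k=0$ (Theorem 3.4).
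- For $2\log_2 n\le D<n$, this bound is optimal in the worst case up to logarithmic factors, even with momentum (Theorem 4.1).
- If every $Q_k$ is positive definite, as the safeguard in [14] requires, then termination can need $n/\log_2(n+1)$ iterations although $D=O(\log n)$. The same lower bound holds for CG with any fixed diagonal preconditioner (Theorem 4.2).
- For every Hessian of the image restoration functional in [14], with $D\ge1$, the shortest termination time lies between $D+1$ and $O(D\log^2(D+1))$ (Corollary 5.2).

These results concern the power of iteration (1), and they do not give a practical solver. We bound neither the size of the coefficients nor the cost of finding them, and the objective may increase before termination.

Section 2 develops the algorithm, and Section 3 proves its termination bound. Section 4 contains the lower bounds. Section 5 treats local convergence and image restoration. Logarithms are to base 2.

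## 2. Algorithm

Consider the problem

$$\min_{x\in\mathbb R^n}f(x)=\tfrac12x^TAx-b^Tx,\tag{2}$$

with $A$ symmetric positive definite and minimizer $x^*$. The graph $G$ of $A$ joins $i\ne j$ when $a_{ij}\neq0$. Let $D$ be the largest diameter of a component of $G$.

A *schedule* of length $T$ is a list $(\alpha_k,\beta_k,Q_k)$, $0\le k<T$, with $\alpha_k>0$, $\beta_k\in\mathbb R$ and $Q_k\succeq0$ diagonal. It may depend on $A$, but not on $b$ or $x_0$, since otherwise its entries could encode $x^*$. The errors $v_k=x_k-x^*$ of (1) then satisfy $v_T=Ev_0$ for a fixed matrix $E$. The schedule *terminates* if $E=0$.

**Supposition 2.1.** The order of $A$ is $n\ge2$, and every vertex of $G$ has at most $\Delta$ neighbors.

Implied constants depend only on $\Delta$. Until Theorem 3.4, we take $G$ connected, $\alpha_k=1$ and $\beta_k=0$. Orthogonality and adjoints of maps on the error space refer to $\langle y,z\rangle=y^TAz$, and we write $y^*=y^TA$.

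Put $u_i=e_i/\sqrt{a_{ii}}$ and

$$R_i(t)=I+(t-1)u_iu_i^*.$$

An iteration multiplies the error by $I-Q_kA$. Hence $R_i(t)$ takes one iteration if $t\le1$. If $t>1$, it takes two, because $R_i(t)=R_i(-1)R_i(-t)$.

For a vertex set $S$, let $V_S=\operatorname{span}\{u_i:i\in S\}$. A *map on $S$* is a linear map that sends $V_S$ into itself and fixes $V_S^\perp$ pointwise.

**Lemma 2.2.** *If $S$ is connected in $G$, every map on $S$ is a product of maps $R_i(t)$ with $i\in S$ and $t\in\mathbb R$. The number of factors is bounded in terms of $|S|$ alone.*

*Proof.* Let $z_1,\dots,z_l$ be an orthonormal basis of $V_S$ with $z_1=u_j$ for some $j\in S$. In this basis $R_j(t)=\operatorname{diag}(t,1,\dots,1)$. By Gaussian elimination, it suffices to produce the shears $I+tz_1z_a^*$ and $I+tz_az_1^*$ for $a\ne1$. The maps $R_i(t)$ are self-adjoint, so reversing a product for the first shear gives the second. We use induction on $l$, the case $l=1$ being trivial.

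Case (i): $S=\{i,j\}$. Here $u_i=cz_1+\sigma z_2$ with $c\sigma\ne0$, and

$$R_i(\tau)=\begin{pmatrix}\sigma^2+\tau c^2&(\tau-1)c\sigma\\(\tau-1)c\sigma&c^2+\tau\sigma^2\end{pmatrix}.$$

For $\tau=2,3$, no entry vanishes. The product of the diagonal entries divided by the product of the off-diagonal entries is $1+\tau/((\tau-1)c\sigma)^2$. This ratio differs for $\tau=2$ and $\tau=3$, and it is unchanged by nonzero row and column scalings.

Choose $t\ne0$ so that $R_j(t)R_i(2)$ and $R_i(3)$ have parallel first columns. Then $W=R_i(1/3)R_j(t)R_i(2)$ is invertible and upper triangular. It is not diagonal, since the two ratios differ. Therefore

$$WR_j(2)W^{-1}R_j(1/2)=I+\theta z_1z_2^*,\qquad\theta\ne0.$$

Conjugation by $R_j(t')$ replaces $\theta$ by $t'\theta$, which gives every required shear.

Case (ii): $l\ge3$. Let $i$ be a leaf of a spanning tree of $S$, let $j$ be its neighbor in the tree, and put $S'=S\setminus\{i\}$. Choose the basis so that $z_1,\dots,z_{l-1}$ span $V_{S'}$. The shears with $a<l$ are maps on $S'$. Write

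$$y=u_i-\langle u_i,z_1\rangle z_1=y'+\theta z_l,\qquad y'\in V_{S'},\quad\theta\ne0.$$

Since $y\perp z_1$,

$$(I+tz_1y^*)(I-tz_1y'^*)=I+t\theta z_1z_l^*.$$

The two factors are maps on $\{i,j\}$ and on $S'$, respectively. □

We now use some components of the error as working storage. Let $P$ be a maximal set of vertices at mutual distance at least 3. Its elements are called *nodes*. Assign every vertex to a nearest node, called its *owner*, which is within distance 2. A node owns all its neighbors, and it owns at most $\Delta^2$ vertices outside $P$.

Join two nodes if their distance in $G$ is at most 5. The resulting graph $\Gamma$ has bounded degree. Adjacent vertices of $G$ have equal or adjacent owners, so $\Gamma$ is connected and has diameter at most $D$.

The vectors $u_p$, $p\in P$, are orthonormal. Their orthogonal complement $\mathcal H$ has the basis

$$w_j=e_j-\sum_{p\in P}\langle e_j,u_p\rangle u_p,\qquad j\notin P.$$

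Each $w_j$ is supported on $j$ and its owner. Also, $w_j\perp w_{j'}$ unless the owners of $j$ and $j'$ are equal or adjacent. Write the error as

$$v=\sum_{p\in P}\rho_pu_p+h,\qquad h\in\mathcal H,\tag{3}$$

and call $\rho_p$ the *register* of $p$. We use four kinds of operations, where $t\in\mathbb R$ and $p$ owns $j$:

- **(a)** apply any linear map to the register of one node, or to the registers of two adjacent nodes;
- **(b)** *read:* $\rho_p\leftarrow\rho_p+t\langle w_j,h\rangle$;
- **(c)** *write:* $h\leftarrow h+t\rho_pw_j$;
- **(d)** $h\leftarrow h+t\langle w_j,h\rangle w_j$.

Operations (b)–(d) are said to involve the node $p$. A *round* is a set of operations of one kind, no two involving the same node. For kind (d), we also require their vectors $w_j$ to be mutually orthogonal. The operations in a round commute.

**Every round can be performed in $O(1)$ iterations.** Indeed, each operation is a map on the ball of radius 5 in $G$ about one of its nodes, so Lemma 2.2 applies. Color the nodes with $O(1)$ colors so that nodes of one color are at distance at least 12. The corresponding spaces $V_S$ are mutually orthogonal. Operations of one color therefore run simultaneously when their diagonal scaling matrices are added.

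The next three lemmas use only rounds of kind (a).

**Lemma 2.3.** *The nodes of a connected subgraph $\Gamma'$ of $\Gamma$ have a cyclic order with the following property. Given disjoint intervals of at most $l$ nodes each, arbitrary linear maps can be applied to the registers of all these intervals in $O(l)$ rounds, using only $\Gamma'$.*

*Proof.* Every connected graph has a cyclic vertex order in which consecutive vertices are at distance at most 3 [10]. To operate on two consecutive registers, swap one along a shortest path until it is adjacent to the other, apply (a), and undo the swaps. Each such path meets $O(1)$ others. Thus disjoint consecutive pairs can all be treated in $O(1)$ rounds.

An orthogonal matrix of order $l$ is a diagonal sign matrix times $O(l)$ layers of rotations on disjoint consecutive pairs [17]. The singular value decomposition now gives the claim. □

When registers are permuted, we call a register value whose movement we follow a *token*.

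**Lemma 2.4.** *Any linear map can be applied to the registers of any $l$ nodes of $\Gamma$ in $O(l+D)$ rounds.*

*Proof.* Take a breadth-first spanning tree, and number the $l$ tokens in order of nondecreasing depth. Token $a$ starts at time $2a$ and climbs one edge per round by swaps. It stops permanently when it is at the root or its parent holds a token.

Moving tokens have depths differing by at least 2. A waiting token is at least as deep as every moving token. Hence the swaps are disjoint, and only a stopped token can block another. After $O(l+D)$ rounds the tokens occupy a connected set. Apply Lemma 2.3 there and undo the swaps. □

Next we cut $\Gamma$ into *pieces*. Put $\phi=n^{-1/2}\log n$ and start with the single piece $\Gamma$. Suppose that a piece contains a set $S$, with at most half its nodes, that is joined to the rest of the piece by fewer than $\phi|S|$ edges. Then split the piece there, and repeat.

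A node lies on the smaller side at most $\log n$ times, so at most $\phi n\log n$ edges are cut. The set $X$ of their endpoints satisfies

$$|X|\le2\sqrt n\log^2n.\tag{4}$$

Each final piece is a single node or has edge expansion at least $\phi$. In particular, it is connected.

We use the following theorem of Leighton and Rao [13]. In a bounded-degree graph with $N$ vertices and edge expansion at least $\phi$, any disjoint pairs of vertices can be joined by paths of length $O(\phi^{-1}\log N)$, with $O(\phi^{-1}\log N)$ paths through each edge. The random delays in the next proof come from [12].

**Lemma 2.5.** *Any permutation of the registers of a piece can be performed inside that piece in $O(\sqrt n\log^2n)$ rounds.*

*Proof.* Let $\nu=\lceil c\log n\rceil$, with $c$ a large constant. If the piece has at most $\nu$ nodes, use Lemma 2.3. Otherwise, cut a spanning tree into connected *cells* of between $\nu$ and $O(\nu)$ nodes.

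Every permutation is a product of two involutions, so it suffices to exchange disjoint pairs. Join the pairs by simple paths with length and edge congestion at most $L=O(\sqrt n)$. Independently give each pair a uniform batch number in $\{1,\dots,B\}$ and a uniform delay in $\{1,\dots,L\}$.

For each batch, consider the following motion. One token of each pair waits for its delay, follows its path at unit speed, and stays at the end. The other token does not move.

Fix a batch, a cell and a time $t\le2L$. The number of pairs of this batch with a token in the cell is a sum of independent indicators. At most $O(\nu)$ pairs have an endpoint in the cell. There are $O(\nu L)$ visits of paths to its nodes, and each interior visit occurs at time $t$ with probability at most $1/L$. The mean is therefore $O(\nu/B)$, which is at most $\nu/24$ for a large constant $B$.

By Chernoff's bound, the number exceeds $\nu/4$ with probability at most $2^{-\nu/4}$. For large $c$, a union bound gives a choice in which no cell ever holds more than $\nu/2$ tokens of one batch.

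We treat the batches in turn, and reproduce only the cell in which each token lies. Properly color the edges of the graph of adjacent cells with $O(\nu)$ colors. To advance one time unit, go through the colors, and use Lemma 2.3 on each matched pair of cells to transfer the tokens crossing between them. During this process a cell holds only tokens that belong there at the start or at the end of the time unit. There are at most $\nu$ of these, so there is room for them.

One time unit costs $O(\nu^2)$ rounds. At time $2L$, the two tokens of each pair lie in one cell. Exchange them there, and undo all the preceding moves of the batch. The total cost is $O(L\nu^2)$. □

We also need block elimination in product form.

**Lemma 2.6.** *Let the columns of $K_1,\dots,K_q$ be jointly linearly independent. Let $H_a$ be the Gram matrix of the columns of $K_1,\dots,K_a$, and let $E_a$ be the orthogonal projector onto their orthogonal complement, with $E_0=I$. If $M_a$ is the last diagonal block of $H_a^{-1}$ and $K_a^*=K_a^TA$, then*

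$$E_a=E_{a-1}(I-K_aM_aK_a^*)E_{a-1}.\tag{5}$$

*Consequently, $E_q$ is a product of $2^q-1$ factors of the form $I-K_aM_aK_a^*$.*

*Proof.* The Schur complement $M_a^{-1}$ is the Gram matrix of the columns of $E_{a-1}K_a$. Hence $E_{a-1}K_aM_aK_a^*E_{a-1}$ is the orthogonal projector onto their span, which equals $E_{a-1}-E_a$. □

The construction is summarized below.

---

**Algorithm 1: Terminating diagonal schedule**

**Input:** A matrix $A$ with connected graph that satisfies Supposition 2.1.

**Step 1:** Form $\Gamma$, its pieces and the set $X$.

**Step 2:** Let the columns of $K_1$ be the $w_j$ whose owners are outside $X$. Distribute the other $w_j$ among $K_2,\dots,K_q$, with $q\le\Delta^2+1$, so that the columns of each of these matrices have distinct owners.

**Step 3:** Begin with one round that sets all registers to zero. Follow it by the factors of $E_q$ given by (5).

**Step 4:** Realize each factor with $a=1$ by Lemma 3.3, in all pieces at once. For $a\ge2$, read $K_a^*h$, apply $M_a$ by Lemma 2.4, write the correction and clear the registers.

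**Step 5:** Convert the rounds into diagonal matrices $Q_0,\dots,Q_{T-1}$ by Lemma 2.2.

**Step 6:** For any $b$ and $x_0$, run $x_{k+1}=x_k-Q_kg_k$ for $0\le k<T$.

---

**Remark 2.7.** The registers are only coordinates in the decomposition (3). Apart from the schedule, Step 6 stores just the iterate and its gradient.

## 3. Termination results

It remains to realize the factor with $a=1$. The first lemma is a variant, for groups of unequal sizes, of the efficient block projections of [4].

**Lemma 3.1.** *Let $J$ be a set of vertices outside $P$, partitioned into sets $J_c$ of sizes $m_c\ge0$. Put $\mathcal H_J=\operatorname{span}\{w_j:j\in J\}$. There are $t_j>0$ and $\gamma_j\in\mathbb R$ such that, with*

$$B=\sum_{j\in J}t_jw_jw_j^*,\qquad U_c=\sum_{j\in J_c}\gamma_jw_j,$$

*the vectors $B^iU_c$, $0\le i<m_c$, form a basis of $\mathcal H_J$.*

*Proof.* We use induction on $|J|$, the empty case being trivial. Discard the empty groups, and remove one element $j_c$ from each other group. Let $B'$ and $U'_c$ be given by induction for the remaining set $J'$. The operator $B'$ has range $\mathcal H_{J'}$ and is invertible on that space.

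Put $U_c=U'_c+\gamma w_{j_c}$. The vectors $(B')^iU_c$ with $1\le i<m_c$ lie in $\mathcal H_{J'}$. As $\gamma\to0$, they tend to the image under $B'$ of a basis. They therefore form a basis of $\mathcal H_{J'}$ for small $\gamma\ne0$. The vectors $U_c$ are independent modulo $\mathcal H_{J'}$, so they complete this to a basis of $\mathcal H_J$. The basis property persists when $t\sum_cw_{j_c}w_{j_c}^*$ is added to $B'$ with $t>0$ small. □

Regard a vector indexed by $(c,i)$, where $1\le c\le s$ and $0\le i<m$, as an $s\times m$ array. A *row map* acts linearly on each row separately, and a *column map* acts on each column separately. Let $Z$ be the shift $(Zy)_{c,i}=y_{c,i-1}$, with $(Zy)_{c,0}=0$. The next lemma uses the standard passage from low displacement rank to Cauchy-like form; see [6].

**Lemma 3.2.** *If $\operatorname{rank}(MZ-Z^TM)\le2s$, then $M$ is a sum of four products, each consisting of five row or column maps.*

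*Proof.* By changing its last column, the shift matrix of order $m$ can be given any monic characteristic polynomial of degree $m$. Let $C_1$ and $C_2$ apply such matrices to every row, with eigenvalues $1,\dots,m$ and $-1,\dots,-m$, respectively. Then $MC_1-C_2^TM$ has rank at most $4s$.

Diagonalize by row maps, $C_1=V_1\Lambda_1V_1^{-1}$ and $C_2^T=V_2\Lambda_2V_2^{-1}$, and put $\widetilde M=V_2^{-1}MV_1$. A rank factorization of $\widetilde M\Lambda_1-\Lambda_2\widetilde M$ gives

$$\widetilde M_{(c,i),(c',i')}=\sum_{l=1}^4\sum_{e=1}^s\xi^{l}_{(c,i),e}\,\frac1{i+i'+2}\,\eta^{l}_{e,(c',i')}.$$

For each $l$, this is a column map, followed by a row map, followed by a column map. Finally, $M=V_2\widetilde MV_1^{-1}$. □

The registers cannot in general hold a whole Krylov vector. We therefore let $h$ itself run through the Krylov sequence, using an operator that can be undone.

**Lemma 3.3.** *Let $\Gamma'$ be a piece whose registers are zero, and let $J$ consist of the vertices outside $P$ with owners in $\Gamma'\setminus X$. In $O(\sqrt n\log^2n)$ rounds, one can subtract from $h$ its orthogonal projection onto $\mathcal H_J$ and return the registers to zero. Only nodes of $\Gamma'$ and vectors $w_j$ with $j\in J$ are used.*

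*Proof.* Let $\Gamma'$ have $N$ nodes. If $N<9$, then $|J|=O(1)$. Apply Lemma 2.6 with one column $w_j$ in each block, so that every factor is an operation (d).

Now let $N\ge9$, and put

$$m=\lfloor\sqrt N/3\rfloor,\qquad s=\lfloor N/(3m)\rfloor.$$

Then $m,s=O(\sqrt N)$ and $3sm\le N$. Cut the cyclic order of Lemma 2.3 into $s$ arcs, with lengths between $3m$ and $6m$. Let $J_c$ be the part of $J$ owned by arc $c$, so that $m_c=|J_c|\le6\Delta^2m$. Let $\pi(j)\in\{0,\dots,6m-1\}$ be the position of the owner of $j$ in its arc.

*Step 1: a Krylov basis.* Take $B$ and $\gamma_j$ from Lemma 3.1. Split $J$ into $O(1)$ classes, in each of which the owners are distinct and nonadjacent. Write $B=B_1+\dots+B_r$ accordingly. For $\varepsilon>0$, put

$$F=(I+\varepsilon B_1)\cdots(I+\varepsilon B_r)(I+\varepsilon B_r)\cdots(I+\varepsilon B_1).$$

Each factor is a round of kind (d), and so is its inverse. Thus $F$ and $F^{-1}$ cost $O(1)$ rounds. Moreover, $F$ is self-adjoint and preserves $\mathcal H_J$. Define

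$$z_{c,i}=F^{2i}\sum_{j\in J_c}\gamma_jF^{\pi(j)}w_j.\tag{6}$$

Let $B_\varepsilon=(F^2-I)/(4\varepsilon)$. For each $c$, the vectors $z_{c,i}$ with $0\le i<m_c$ have the same span as the vectors $B_\varepsilon^iz_{c,0}$ with $0\le i<m_c$. As $\varepsilon\to0$, we have $B_\varepsilon\to B$ and $z_{c,0}\to U_c$. We can therefore fix $\varepsilon>0$ for which the $z_{c,i}$, $0\le i<m_c$, form a basis of $\mathcal H_J$.

Apply Lemma 2.6 to this basis, with the $a$th block consisting of the basis vectors with $(a-1)m\le i<am$. There are at most $6\Delta^2$ blocks. It therefore suffices to realize one factor $I-K_aM_aK_a^*$ within the stated cost. Put $i_0=(a-1)m$.

*Step 2: computing $K_a^*h$.* For $0\le i<m$, place a token $(c,i)$ of value zero $2i$ positions before the first node of arc $c$. The tokens are at least two positions apart. Hence all of them can advance one position along the cyclic order in $O(1)$ rounds.

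First apply $F^{2i_0}$. Then, at each time $t=0,\dots,8m$, perform the reads described next, advance all tokens and apply $F$. At time $t$, the $\mathcal H$-component of the error is $F^{2i_0+t}h$. For $j\in J_c$, token $(c,i)$ is at the owner of $j$ at time $t=2i+\pi(j)$. At that time, add

$$\gamma_j\langle w_j,F^{2i_0+t}h\rangle$$

to the token. By (6) and self-adjointness, its final value is $\langle z_{c,i_0+i},h\rangle$. Restore $h$ by applying $F^{-1}$ repeatedly. This step costs $O(m)$ rounds.

*Step 3: applying $M_a$.* The entry $\langle z_{c,i},z_{c',i'}\rangle$ of $H_a$ depends only on $c$, $c'$ and $i+i'$. Let $\widehat Z$ be the shift on the index set $0\le i<\min(m_c,am)$ of $H_a$. Then $\widehat ZH_a-H_a\widehat Z^T$ vanishes outside the rows with $i=0$ and the columns with $i'=0$. Its rank is at most $2s$. With $Y=H_a^{-1}$, the same bound holds for

$$Y\widehat Z-\widehat Z^TY=Y(\widehat ZH_a-H_a\widehat Z^T)Y.$$

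Pad $M_a$ with zeros to the matrix

$$M_{(c,i),(c',i')}=Y_{(c,i_0+i),(c',i_0+i')},\qquad0\le i,i'<m,$$

where entries outside the index set of $Y$ are zero. Since $M_a$ is the last block of $Y$, the matrix $MZ-Z^TM$ is a submatrix of $Y\widehat Z-\widehat Z^TY$ padded with zeros. Thus Lemma 3.2 applies to $M$.

There is room for three arrays, because $3sm\le N$. Use them for the input, a working copy and the running sum of the four products. To apply a row or column map, permute the registers so that the rows or columns occupy disjoint intervals, and use Lemma 2.3. Copying and adding arrays work in the same way, with intervals of length two. By Lemma 2.5, the total cost is $O(\sqrt n\log^2n)$ rounds. Call the resulting array $y$.

*Step 4: subtracting $K_ay$.* Move the entries $y_{c,i}$ to the starting positions of Step 2. Repeat that step with $F$ and $F^{-1}$ interchanged, and replace each read by a write that subtracts $\gamma_jy_{c,i}w_j$. After the final restoration, a vector written at time $t$ has been multiplied by $F^{2i_0+t}$. The result is

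$$h-\sum_{c,i}y_{c,i}z_{c,i_0+i}=(I-K_aM_aK_a^*)h.$$

One more round clears the registers. □

**Theorem 3.4.** *Let Supposition 2.1 hold. There are diagonal matrices $Q_0,\dots,Q_{T-1}\succeq0$, depending only on $A$, with*

$$T\le C(\Delta)\left(D+\sqrt n\log^2n\right),\tag{7}$$

*such that the iteration $x_{k+1}=x_k-Q_kg_k$ for (2) gives $x_T=x^*$ for every $b$ and every $x_0$.*

*Proof.* Suppose that $G$ is connected, and consider Algorithm 1. After the first round the error lies in $\mathcal H$. The columns of $K_1,\dots,K_q$ form a basis of $\mathcal H$, so $E_q$ annihilates the error. By Lemma 2.6, $E_q$ has $O(1)$ factors.

Nodes outside $X$ in different pieces are not adjacent. Hence the spaces $\mathcal H_J$ of different pieces are mutually orthogonal, and their sum is the range of $K_1$. Operations in different pieces commute and involve different nodes. Lemma 3.3 can therefore run in all pieces at once, with each combined round split into its four kinds. This realizes the factor with $a=1$ in $O(\sqrt n\log^2n)$ rounds.

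By Lemma 2.4 and (4), every other factor takes $O(D+\sqrt n\log^2n)$ rounds. Each round takes $O(1)$ iterations, which proves (7).

If $G$ is disconnected, run the schedules of its components simultaneously and pad the shorter ones with zeros. An isolated vertex needs one iteration. □

**Remark 3.5.** No bound independent of the conditioning is possible if every map $I-Q_kA$ must be nonexpansive in the $A$-norm. Take $n=2$, $a_{11}=a_{22}=1$ and $a_{12}=\lambda-1$, with $0<\lambda<1$, and let $v=(1,1)^T$. Nonexpansiveness gives $\operatorname{tr}Q_k=\operatorname{tr}(Q_kA)\le4$, and hence $\|Q_kAv\|_A\le4\sqrt\lambda\|v\|_A$. Telescoping gives $\|Ev-v\|_A\le4T\sqrt\lambda\|v\|_A$. Termination then requires $T\ge1/(4\sqrt\lambda)$.

## 4. Lower bounds

In this section, we allow arbitrary schedules for (1), including momentum. The first proof adapts the graphs and the moving cut argument used for distributed lower bounds in [3, 16].

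**Theorem 4.1.** *There is an absolute constant $c>0$ with the following property. Let $n\ge16$ and $D$ be integers with $2\log n\le D<n$. There is a symmetric positive definite matrix of order $n$, whose graph has degrees at most 3 and component diameters at most $D$, for which every schedule with $\|E\|_A\le1/2$ has length*

$$T\ge c\left(D+\sqrt{n/\log n}\right).$$

*Proof.* We give one example for each term. It then suffices to take the harder example and pad it with an identity block.

Let $m$ be the largest power of two with $4m^2\log m\le n$, so that $m=\Omega(\sqrt{n/\log n})$. Let $r$ be the least power of two with $r\ge m\log m$. Take a complete binary tree with $rm$ leaves, numbered from left to right, and join leaf $i$ to leaf $i+r$ whenever both exist. The added edges form $r$ paths. Divide the leaves into $m$ consecutive *columns* of size $r$. This graph has fewer than $n$ vertices, degrees at most 3 and diameter at most $2\log n$.

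Let $L_1$ and $L_2$ be the Laplacians of the path edges and the tree edges, and put $A=L_1+\delta I+\varepsilon L_2$. For $\xi\in\mathbb R^r$, let $b$ equal $\xi$ on the first column and let $b'$ equal $\xi$ on the last column, both being zero elsewhere.

For $\varepsilon=0$ and $\delta\to0$, the matrix $\delta A^{-1}$ tends to the Euclidean projector onto $\ker L_1$. Thus $\delta b'^TA^{-1}b$, $\delta b^TA^{-1}b$ and $\delta b'^TA^{-1}b'$ all tend to $\xi^T\xi/m$, uniformly on the unit sphere. We can therefore fix $\delta,\varepsilon>0$ such that

$$b'^TA^{-1}b>\tfrac12\|b\|_{A^{-1}}\|b'\|_{A^{-1}}\qquad\text{for all }\xi\ne0.$$

Start from $x_0=0$, so that $x_T=(I-E)A^{-1}b$. If $\|E\|_A\le1/2$, it follows that

$$b'^Tx_T>0\qquad\text{for all }\xi\ne0.\tag{8}$$

Define the *position* of a vertex as the number of the first column that meets its subtree. Let $Y_j$ consist of the $\log m$ tree vertices whose sets of descendant leaves properly contain column $j$. Every edge from a position at most $j$ to a position at least $j+2$ has its first endpoint in $Y_j$.

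Suppose that $T<m$. The conditions $x_j|_{Y_j}=0$, $1\le j<T$, are fewer than $r$ homogeneous linear equations in $\xi$. Choose a nonzero solution. We claim that $x_j$ and $d_{j-1}$ vanish at all positions greater than $j$, for $j\le T$.

This holds for $j=0,1$. If it holds for some $1\le j<T$, then $g_j=Ax_j-b$ vanishes at positions at least $j+2$, because $x_j$ vanishes on $Y_j$. By (1), so do $d_j$ and $x_{j+1}$, which proves the claim. Hence $x_T$ vanishes on the last column, contrary to (8). Thus $T\ge m$.

For the other term, take a path with $D+1$ vertices and $A=L_1+\delta I$, with $\delta>0$ small. Let $b$ and $b'$ be the coordinate vectors of its two ends. Then (8) holds as before. Since $x_T$ is supported within distance $T-1$ of the first end, $T\ge D+1$. □

We next show that the zero entries of the $Q_k$ cannot be dispensed with. The *X-tree* with $L$ levels is the complete binary tree with $n=2^L-1$ vertices, in which consecutive vertices of each level are also joined. Its degrees are at most 5, and its diameter is less than $2L$. The proof applies the zero forcing rule of [1] to a whole trajectory.

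**Theorem 4.2.** *Let $A$ be any symmetric positive definite matrix whose graph is an X-tree. Every terminating schedule with all $Q_k\succ0$ has length*

$$T\ge\frac n{\log(n+1)}.$$

*CG with any fixed positive diagonal preconditioner needs at least this many iterations to terminate, for almost every initial error.*

*Proof.* Suppose that $E=0$ and $TL<n$. Then some $v_0\ne0$ makes $v_0,\dots,v_{T-1}$ vanish at the leftmost vertex of every level, since these are $TL$ homogeneous linear conditions. Call a vertex *silent* if all of $v_0,\dots,v_T$ vanish there. As $v_T=0$, the leftmost vertices are silent.

At a silent vertex, $d_k=(v_{k+1}-v_k)/\alpha_k$ vanishes for every $k<T$. Since $Q_k\succ0$, equation (1) shows that $Av_k$ vanishes there too. Consequently, if all but one of the neighbors of a silent vertex are known to be silent, then the remaining neighbor is silent.

Identify the vertices with the dyadic subintervals of $[0,1)$, and use induction on their left endpoints. Let a vertex have left endpoint $\theta>0$, and consider its predecessor in the same level. This predecessor and all its other neighbors have left endpoints less than $\theta$. They are silent, so the given vertex is silent. Hence $v_0=0$, a contradiction.

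For a fixed $Q\succ0$, let $\lambda_k$ run through the distinct eigenvalues of the diagonalizable matrix $QA$. The schedule with $Q_k=Q/\lambda_k$, $\alpha_k=1$ and $\beta_k=0$ terminates. Thus there are at least $n/L$ distinct eigenvalues. After $T$ steps, the error of preconditioned CG is $p(QA)v_0$, where $\deg p\le T$ and $p(0)=1$. Almost every $v_0$ has a component in each eigenspace, and for such $v_0$ this error can vanish only if $T\ge n/L$. □

**Remark 4.3.** On the same matrices, Theorem 3.4 gives termination in $O(\sqrt n\log^2n)$ iterations. The lower bounds for schedules do not cover coefficients computed from the iterates, such as the secant rule of [14].

## 5. Local convergence rate and image restoration

Restarted CG has $n$-step quadratic local convergence under standard smoothness and line search assumptions [2]. Theorem 3.4 gives an analogue with cycle length (7), when the schedule is built from the Hessian at the solution.

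**Corollary 5.1.** *Let $f$ have a Lipschitz continuous Hessian near a stationary point $x^*$. Suppose that $A=\nabla^2f(x^*)$ is positive definite and satisfies Supposition 2.1. If the schedule of Theorem 3.4 is repeated cyclically and $x_0$ is sufficiently close to $x^*$, then*

$$\|x_{(j+1)T}-x^*\|_A\le\mu\|x_{jT}-x^*\|_A^2,\qquad j\ge0,$$

*where $\mu$ depends on $f$ and on the schedule.*

*Proof.* One cycle is a map that fixes $x^*$ and has a Lipschitz continuous derivative near $x^*$. Its derivative at $x^*$ is $E=0$. Taylor's theorem gives the estimate in a neighborhood of $x^*$, and a sufficiently small ball about $x^*$ is mapped into itself. □

Finally, consider the salt-and-pepper restoration problem used in [14]. Let the set $K$ of noise candidates be a proper subset of a rectangular pixel grid, and let $\xi$ be the observed image. The objective is

$$\mathcal G(u)=\sum_{\substack{i\in K,\ j\notin K\\ i\sim j}}\varphi(u_i-\xi_j)+\sum_{\substack{\{i,j\}\subset K\\ i\sim j}}\varphi(u_i-u_j),\qquad\varphi(t)=\sqrt{t^2+\alpha},$$

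where $\alpha>0$ and $\sim$ denotes horizontal or vertical adjacency. For this problem, Theorem 3.4 is nearly optimal on every instance.

**Corollary 5.2.** *Let $D\ge1$ be the largest graph diameter of a component of $K$, and let $A$ be the Hessian of $\mathcal G$ at any point. The least length $T$ of a terminating schedule for $A$ satisfies*

$$D+1\le T\le CD\log^2(D+1),$$

*where $C$ is an absolute constant.*

*Proof.* Since $\varphi''>0$, the graph of $A$ is the grid graph on $K$, and the nonzero off-diagonal entries are negative. Each component of $K$ has a neighbor outside $K$. Its block of $A$ is therefore irreducibly diagonally dominant, so it is positive definite and has an entrywise positive inverse.

A component has at most $(2D+1)^2$ pixels. Applying Theorem 3.4 to each component, with $\Delta=4$, gives the upper bound.

For the lower bound, take pixels $i$ and $j$ at distance $D$ in one component, and let $b=e_i$ and $x_0=0$. Then $x_T$ is supported within distance $T-1$ of $i$, whereas $(A^{-1}e_i)_j>0$. □

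Theorems 3.4 and 4.1 leave a gap of a factor $\log^{5/2}n$. We do not know whether a bound like (7) holds without a restriction on the degrees.

## REFERENCES

[1] AIM Minimum Rank – Special Graphs Work Group, Zero forcing sets and the minimum rank of graphs, *Linear Algebra Appl.*, **428** (2008), 1628-1648.

[2] A. I. Cohen, Rate of convergence of several conjugate gradient algorithms, *SIAM J. Numer. Anal.*, **9** (1972), 248-259.

[3] A. Das Sarma, S. Holzer, L. Kor, A. Korman, D. Nanongkai, G. Pandurangan, D. Peleg and R. Wattenhofer, Distributed verification and hardness of distributed approximation, *SIAM J. Comput.*, **41** (2012), 1235-1265.

[4] W. Eberly, M. Giesbrecht, P. Giorgi, A. Storjohann and G. Villard, Faster inversion and other black box matrix computations using efficient block projections, *Proc. ISSAC*, (2007), 143-150.

[5] S. Forster, G. Goranci, Y. P. Liu, R. Peng, X. Sun and M. Ye, Minor sparsifiers and the distributed Laplacian paradigm, *Proc. FOCS*, (2021), 989-999.

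[6] I. Gohberg, T. Kailath and V. Olshevsky, Fast Gaussian elimination with partial pivoting for matrices with displacement structure, *Math. Comp.*, **64** (1995), 1557-1576.

[7] J. M. Hendrickx, R. M. Jungers, A. Olshevsky and G. Vankeerberghen, Graph diameter, eigenvalues, and minimum-time consensus, *Automatica*, **50** (2014), 635-640.

[8] M. Hestenes and E. Stiefel, Methods of conjugate gradients for solving linear systems, *J. Res. Nat. Bur. Standards*, **49** (1952), 409-436.

[9] A. Jambulapati, J. Li, C. Musco, K. Shiragur, A. Sidford and K. Tian, Structured semidefinite programming for recovering structured preconditioners, arXiv:2310.18265, (2023).

[10] J. J. Karaganis, On the cube of a graph, *Canad. Math. Bull.*, **11** (1968), 295-296.

[11] F. Kunstner, V. S. Portella, M. Schmidt and N. Harvey, Searching for optimal per-coordinate step-sizes with multidimensional backtracking, arXiv:2306.02527, (2023).

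[12] F. T. Leighton, B. M. Maggs and S. B. Rao, Packet routing and job-shop scheduling in O(congestion + dilation) steps, *Combinatorica*, **14** (1994), 167-186.

[13] T. Leighton and S. Rao, Multicommodity max-flow min-cut theorems and their use in designing approximation algorithms, *J. ACM*, **46** (1999), 787-832.

[14] H. Mohammad, I. M. Sulaiman and M. Mamat, Two diagonal conjugate gradient like methods for unconstrained optimization, *J. Ind. Manag. Optim.*, **20** (2024), 170-187.

[15] D. P. O'Leary, The block conjugate gradient algorithm and related methods, *Linear Algebra Appl.*, **29** (1980), 293-322.

[16] D. Peleg and V. Rubinovich, A near-tight lower bound on the time complexity of distributed minimum-weight spanning tree construction, *SIAM J. Comput.*, **30** (2000), 1427-1442.

[17] A. H. Sameh and D. J. Kuck, On stable parallel linear system solvers, *J. ACM*, **25** (1978), 81-91.

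[18] S. Segarra, A. G. Marques and A. Ribeiro, Optimal graph-filter design and applications to distributed linear network operators, *IEEE Trans. Signal Process.*, **65** (2017), 4117-4131.
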